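# From Label Privacy to Differential Privacy for Continuous Distributions and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many extra samples it takes to protect the *values* in a comparison of two continuous distributions, once the group *labels* are protected. For general tasks no finite number suffices. We show that for every task that depends only on the order of the values, an $(\epsilon,\delta)$-label-private algorithm with $n$ samples yields an $(\epsilon,\delta)$-differentially private (DP) algorithm with $n\cdot\mathrm{polylog}(1/\delta)/\sqrt\epsilon$ samples. If the algorithm is rank-based, it is enough to run it on a random subsample. For hypothesis tests the worst-case overhead is exactly $\Theta(1/\sqrt\epsilon)$, compared with the $O(1/\epsilon)$ of Subsample-and-Aggregate. For equivalence testing the values are protected almost for free: against *any* order-invariant alternative, the overhead is $O(\log(2/\epsilon)\sqrt{\log 2n})$. Between these extremes, when the null allows the two densities to differ by a factor of $1\pm b$, the worst-case overhead is $\tilde\Theta(1+\sqrt{b/\epsilon})$.

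## 1 Introduction

A record in a two-sample study consists of a measured value and a label naming the group it came from. Differential privacy [12] protects both, whereas label privacy [9] protects only the label. Over a continuous domain these guarantees are far apart. A label-private algorithm may publish the median, and no DP algorithm can approximate it with any number of samples [6].

Omer and Sheffet [19] showed that *comparing* two continuous distributions escapes this impossibility. They gave a DP version of the equivalence tester of Diakonikolas et al. [11] for the $\mathcal A_k$-norm, the largest $L_1$-distance over partitions of the line into $k$ intervals. Like the classical rank tests, their tester reads only the labels in sorted order. Their main obstacle is that changing one value moves a record across the sorted list, shifting all ranks in between and disturbing every bin. Changing one label has no such effect. We ask about the obstacle itself:

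*For problems that depend only on order, what does it cost to hide the shift?*

**Baseline.** Subsample-and-Aggregate [18] makes any tester $\epsilon$-DP with $O(1/\epsilon)$ times more samples. Label privacy alone does not improve this. Deciding whether all values are positive or all are negative takes one record under label privacy and $\Omega(1/\epsilon)$ records under DP. For tasks with many outputs, the median rules out any general conversion.

**Our Algorithms.** Order-invariance changes the answer in three ways.

1. Running any label-private rank algorithm on a random subsample makes it DP. For $\delta>0$, a sampling rate of $\sqrt\epsilon/\mathrm{polylog}(1/\delta)$ preserves both privacy parameters (Theorem 3).
2. Any label-private tester can be made $\epsilon$-DP with overhead
$$O\left(\min\left\{1/\sqrt\epsilon,\ \sqrt{b/\epsilon}+\log(2/\epsilon)\sqrt{\log 2n}\right\}\right),$$
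where $b$ bounds $|d\mathcal P-d\mathcal Q|/(d\mathcal P+d\mathcal Q)$ under the null (Theorem 7). Equivalence testing is the case $b=0$.
3. An overhead of $\Omega(\sqrt{b/\epsilon})$ is necessary for some problem, for every $b\in[\epsilon,1]$ (Theorem 12).

The square root comes from a trade-off. A subsample reveals the distance between two records $m$ ranks apart only up to about $\sqrt m$, so a unit shift is visible at that scale with advantage $1/\sqrt m$. Label privacy limits the influence of $m$ records to $\epsilon m$. The product $\min\{1,\epsilon m\}/\sqrt m$ is at most $\sqrt\epsilon$.

Equivalence testing needs a second idea. When $\mathcal P=\mathcal Q$ the sorted labels form a uniformly random word. We prove that, after subsampling, $d$ adversarial insertions and deletions in such a word affect a bounded Lipschitz statistic no more than $\tilde O(d)$ substitutions could, up to a small additive error (Lemma 11). The adversary may see the whole word.

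**Applications.** An equivalence tester may discretize the line using its own datapoints, as in [11], with no regard for their privacy. Privacy can then be restored at polylogarithmic cost. We also characterize the private sample complexity of every order-invariant equivalence test, up to the same factor (Section 5).

### 1.1 Related Work

Label privacy was introduced by Chaudhuri and Hsu [9]. It permits learning every class of finite VC dimension [5], which DP does not [2, 6]. Private versions of particular rank tests appear in [4, 10, 19], and Kim [15] gives sharp private rates for smooth densities. Each of these treats a specific statistic or alternative. We know of no earlier reduction that covers all order-invariant tasks.

Sampling is known to upgrade certain forms of $k$-anonymity and crowd-blending privacy to DP [13, 17]. Privacy for streams in which an insertion shifts all later items is studied in [3, 8]. In particular, Chan et al. [8] reduce it to the Hamming setting by randomized binning. In our setting the given algorithm is a black box that must receive an ordinary i.i.d. sample. We do not use the coupling of [19, Lemma 6], which we could not verify as stated: with independently perturbed cut points, aligning one cut does not align the later ones.

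We borrow several tools. The Ramsey reduction to ranks follows [11]. Lipschitz extensions were used for privacy in [14]. Lemma 11 combines a dyadic coupling in the style of [16] with chaining. Its $d^2$ term parallels the quadratic distortion of the edit-to-Hamming embedding of [7], and the point of the lemma is that this term vanishes for uniform words.

**Comparison to Existing Lower Bounds.** Theorem 12 uses the coupling method of Acharya et al. [1]. The new ingredient is an instance whose samples are close when records may move, but whose sorted labels are far apart in Hamming distance.

## 2 Preliminaries

**Order-Invariant Tasks.** A *source* is a distribution over records $(x,\ell)\in\mathbb R\times\{\pm1\}$ in which $x$ has a continuous CDF $G$. A pair $(\mathcal P,\mathcal Q)$ defines the source that draws a fair label, and then draws $x$ from $\mathcal P$ if $\ell=1$ and from $\mathcal Q$ otherwise. The *profile* of a source is
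$$\beta(u)=\mathbb E[\ell\mid G(x)=u],\qquad u\in[0,1].$$
Thus $\mathcal P=\mathcal Q$ exactly when $\beta=0$ almost everywhere. A source is *$b$-balanced* if $|\beta|\le b$ almost everywhere.

A *task* assigns to each source a set of correct answers from a fixed finite set. It is *order-invariant* if the correct answers depend only on the profile. Conditions on the $\mathcal A_k$, Kolmogorov and total variation distances, on the ROC curve and on stochastic dominance are all order-invariant. A *tester* must return NULL on the sources in a class $\mathcal H_0$ and ALT on those in a class $\mathcal H_1$, each w.p. $\ge2/3$. We assume both classes are nonempty.

**Differential Privacy.** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal M(S)\in O]\le e^\epsilon\Pr[\mathcal M(S')\in O]+\delta$$
for all $O$ and all samples $S,S'$ that differ in one record. It is *label-DP* if this holds whenever they differ in one label only. Throughout, $0<\epsilon\le1$ and $0\le\delta\le\epsilon$. The two probabilities then differ by at most $1-e^{-\epsilon}+\delta\le2\epsilon$. Adding $\mathrm{Lap}(\Delta/\epsilon)$ noise to a statistic of sensitivity $\Delta$ is $\epsilon$-DP [12].

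**Words.** The *word* $w(S)$ lists the labels of $S$ by increasing value, with ties broken by input position. A *rank algorithm* depends only on $w(S)$. We write $d_H$ for Hamming distance, $w_T$ for the subsequence indexed by $T$, and $u_{-a}$ for $u$ without its $a$-th letter. "Lipschitz" refers to $d_H$.

Two words of length $N$ are *adjacent* if they equal $u_{-a}$ and $u_{-a'}$ for some $u$ of length $N+1$. Samples that differ in one record have adjacent words. Let $d_E$ be the shortest-path distance under adjacency. Words with $d_E\le d<N$ have a common subsequence of length $N-d$.

**Proposition 1.**
- *(McDiarmid) If $\psi$ is a $\gamma$-Lipschitz function of $v$ independent signs, then $\Pr[|\psi-\mathbb E\psi|>\gamma\sqrt{vz/2}]\le2e^{-z}$.*
- *For integers $s\ge1$ and $s'\ge0$, $\mathrm{TV}(\mathrm{Bin}(s,\frac12),\mathrm{Bin}(s',\frac12))\le|s-s'|/\sqrt s$.*

The second item is proved in Appendix B and the next lemma in Appendix A.

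**Lemma 2.** *If an $(\epsilon,\delta)$-label-DP algorithm solves an order-invariant task w.p. $\ge p$ using $n$ records, then so does an $(\epsilon,\delta)$-label-DP rank algorithm.*

**Scores.** A *score* is a $2\epsilon$-Lipschitz function $f:\{\pm1\}^n\to[0,1]$ together with a threshold $\theta$, such that $\mathbb Ef(w(S))\le\theta$ throughout $\mathcal H_0$ and $\mathbb Ef(w(S))\ge\theta+1/3$ throughout $\mathcal H_1$. By Lemma 2, a label-DP tester for an order-invariant problem gives a score, namely the probability that the rank tester returns ALT.

**Misc.** The $O(\cdot)$ notation hides absolute constants, which we have not optimized. A tilde also hides factors polylogarithmic in $n/\epsilon$.

## 3 Protecting the Values of Continuous Distributions

We give two conversions. Algorithm 1 applies to every rank algorithm. Algorithm 2 applies to testers and achieves a smaller overhead. Define
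$$h(\epsilon,\Lambda)=60\sqrt\epsilon\,\ln(2+\Lambda),\qquad L=\ln(2/\epsilon)\sqrt{\ln 2n},\qquad R=\min\left\{1/\sqrt\epsilon,\ \sqrt{b/\epsilon}+L\right\},$$
and let $c>0$ be a small enough absolute constant.

---

**Algorithm 1** Subsample

**Input:** an $(\epsilon,\delta)$-label-DP rank algorithm $\mathcal M$ on $n$ records.

1. Set $\Lambda\leftarrow\min\{\epsilon n,\ \ln(1+2\epsilon/\delta)\}$, $h\leftarrow h(\epsilon,\Lambda)$ and $N\leftarrow\lceil4n(e^h-1)/\epsilon\rceil$.
2. Draw a sample $S$ of $N$ records and a uniform $n$-subset $T\subseteq[N]$.
3. **return** $\mathcal M(w(S)_T)$.

---

**Algorithm 2** Subsample-and-Extend

**Input:** a score $(f,\theta)$ on $n$ records, and $b\in[0,1]$.

1. Let $N$ be the least power of two that is at least $\max\{4n,512\}$.
2. Set $d\leftarrow\max\{1,\lfloor c/(\epsilon R)\rfloor\}$ and $r\leftarrow\lceil100(1+1/(d\epsilon))\rceil$.
3. For $w\in\{\pm1\}^N$, with $T$ a uniform $n$-subset of $[N]$, define
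$$g(w)=\mathbb E_Tf(w_T),\qquad \phi(w)=\max_y\{g(y)-d_E(w,y)/d\}.$$
4. Draw $r$ batches $S_1,\dots,S_r$ of $N$ records each.
5. Set $Z\leftarrow\frac1r\sum_i\phi(w(S_i))+\mathrm{Lap}(1/(rd\epsilon))$.
6. **if** $Z>\theta+2/9$ **then return** ALT, **else return** NULL.

---

Algorithm 1 is as efficient as $\mathcal M$, apart from sampling and sorting. Algorithm 2 and Lemma 2 concern sample complexity only, and we make no claim about their running time.

### 3.1 Privacy Proof

**Theorem 3.** *Algorithm 1 is $(\epsilon,\delta)$-DP. On i.i.d. records, its output has the same distribution as that of $\mathcal M$ on $n$ records.*

The theorem holds for any output space and any label alphabet. When $\sqrt\epsilon\ln(2+\Lambda)\le1$, the overhead $N/n$ is $O(\ln(2+\Lambda)/\sqrt\epsilon)$, which grows only doubly logarithmically in $1/\delta$. It is always at most $(2+\Lambda)^{O(1)}/\sqrt\epsilon$, since $x^{\sqrt\epsilon}-1\le\sqrt\epsilon(x-1)$ for $x\ge1$. Pure DP is included, with $\Lambda=\epsilon n$.

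**Theorem 4.** *Algorithm 2 is $\epsilon$-DP.*

*Proof.* By the triangle inequality, $\phi$ changes by at most $1/d$ between adjacent words. One record affects one batch, so the average has sensitivity $1/(rd)$. $\square$

For Theorem 3 we show that the output says little about whether any given position was sampled. The following claim, proved in Appendix A, handles a single scale.

**Claim 5.** *Let $1\le j<m\le\min\{2j,K\}$. Let $t$ be the $(j+1)$-th smallest element of a uniform $m$-subset of $[K]$, and set $W=\frac{jK}{m(t-1)}$. Let $\psi$ be a positive function of the subset with $\mathbb E\psi=1$ and $\max\psi\le e^\kappa\min\psi$, where $\kappa\le m$. Then*
$$|\ln\mathbb E[\psi W]|\le4\min\{\kappa,\sqrt\kappa\}/\sqrt m.$$

**Lemma 6.** *View the $n$-subsets of $[M]$ as increasing sequences, and let $F>0$ satisfy*
$$|\ln F(T)-\ln F(T')|\le\min\{\epsilon\,d_H(T,T'),\ \Lambda\}.$$
*For uniform $T$ and every $a\in[M]$, the ratio $\rho_a=\mathbb E[F\mid a\in T]/\mathbb E[F]$ satisfies $|\ln\rho_a|\le h(\epsilon,\Lambda)$.*

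*Proof.* List $[M]$ outward from $a$, so that $a$ comes first and every prefix of the list is an interval. Let $t_1<\dots<t_n$ be the places in this list of the elements of $T$, and put $t_{n+1}=M+1$. For $1\le m\le n$ let
$$\mathcal F_m=\sigma(t_{m+1},\dots,t_n),\qquad K_m=t_{m+1}-1,\qquad \pi_m=m/K_m.$$

Given $\mathcal F_m$, the $m$ unrevealed elements form a uniform subset of an interval of length $K_m$ that contains no revealed element. However they are chosen, they occupy the same $m$ coordinates of the increasing sequence. So given $\mathcal F_m$, the function $F$ varies by a factor of at most $e^\kappa$, where $\kappa=\min\{\epsilon m,\Lambda\}$.

Let $m/2\le j<m$. The ratio $\pi_j/\pi_m$ is the variable $W$ of Claim 5. Applying the claim with $\psi=F/\mathbb E[F\mid\mathcal F_m]$ and averaging over $\mathcal F_m$ gives
$$\left|\ln\frac{\mathbb E[F\pi_j]}{\mathbb E[F\pi_m]}\right|\le4\min\left\{\epsilon\sqrt m,\ \sqrt\epsilon,\ \sqrt{\Lambda/m}\right\}.\tag{1}$$
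Given $\mathcal F_1$, the event $a\in T$ has probability $\pi_1$ and $F$ varies by a factor of at most $e^\epsilon$. Hence $\mathbb E[F\mathbf 1_{a\in T}]$ is within a factor of $e^\epsilon$ of $\mathbb E[F\pi_1]$.

Now descend from $m=n$ through the smaller powers of two to $m=1$, and sum the minimum in (1). The powers of two with $m\le1/\epsilon$ form a geometric series of sum at most $3.5\sqrt\epsilon$, and so do those with $m\ge(2+\Lambda)/\epsilon$. At most $2+\log_2(2+\Lambda)$ steps remain, including the first, and each contributes at most $\sqrt\epsilon$. Since $\pi_n=n/M=\Pr[a\in T]$,
$$|\ln\rho_a|\le\epsilon+4\sqrt\epsilon\,\big(9+\log_2(2+\Lambda)\big)\le h(\epsilon,\Lambda).\qquad\square$$

*Proof of Theorem 3.* A random subsample of an i.i.d. sample is i.i.d., which gives the second statement.

Fix adjacent words $u_{-a},u_{-a'}$ and a set $O$ of outputs. Let $\tau=\delta/(e^\epsilon-1)$. Label privacy says that $\Pr[\mathcal M(w)\in O]+\tau$ changes by a factor of at most $e^\epsilon$ when one letter of $w$ changes. This quantity lies in $[\tau,1+\tau]$, and $1/\tau\le2\epsilon/\delta$. So the function
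$$F(T)=\Pr[\mathcal M(u_T)\in O]+\tau$$
on $n$-subsets of $[N+1]$ satisfies the hypothesis of Lemma 6, unless it is identically zero, in which case there is nothing to prove.

Subsampling $u_{-a}$ is the same as conditioning on $a\notin T$. With $q=n/(N+1)$,
$$\mathbb E[F\mid a\notin T]=\mathbb E[F]\cdot\frac{1-q\rho_a}{1-q}.\tag{2}$$
Since $h\ge\epsilon$, the choice of $N$ gives $qe^h\le\epsilon/(4(1-e^{-h}))\le1/2$. Therefore
$$\frac{\mathbb E[F\mid a\notin T]}{\mathbb E[F\mid a'\notin T]}\le1+\frac{q(e^h-e^{-h})}{1-qe^h}\le1+4q(e^h-1)\le e^\epsilon.$$
The probabilities $p,p'$ of $O$ on the two inputs thus satisfy $p+\tau\le e^\epsilon(p'+\tau)$, that is, $p\le e^\epsilon p'+\delta$. $\square$

### 3.2 Utility Proof

**Theorem 7.** *If every source in $\mathcal H_0$ is $b$-balanced, then Algorithm 2 is correct w.p. $\ge2/3$ and uses $O(nR)$ records. Consequently, if such a problem is order-invariant and has an $(\epsilon,\delta)$-label-DP tester with $n$ records, it has an $\epsilon$-DP tester with $O(nR)$ records.*

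Every source is $1$-balanced, so the bound $O(n/\sqrt\epsilon)$ needs no balance assumption. The work lies in showing that $\phi$ is not much larger than $g$ under the null.

#### 3.2.1 Rudimentary Claims

The three claims below are proved in Appendix B. The first holds for all words.

**Claim 8.** *For adjacent $w,w'$ we have $|g(w)-g(w')|=O(\sqrt\epsilon)$.*

Now let $X\in\{\pm1\}^N$ have independent letters with $|\mathbb EX_i|\le b$. Extend $f$ to longer words by averaging over their subsequences of length $n$, and to shorter words by $0$. The extension is $2\epsilon$-Lipschitz on words of each length. A uniformly random subset $B\subseteq[N]$ has fewer than $n$ elements w.p. at most $e^{-N/8}$, so for every word $y$,
$$|g(y)-\mathbb E_Bf(y_B)|\le e^{-N/8}.\tag{3}$$

We generate $B$ by passing tokens down the binary tree of dyadic intervals of $[N]$. An interval of size $2^j$ has *level* $j$. For independent $Y\sim\mathrm{Bin}(s,\frac12)$ and $Y'\sim\mathrm{Bin}(s',\frac12)$, let $H_{s,s'}(t)$ be the law of $Y$ given $Y+Y'=t$. If $t>s+s'$, let it be the point mass at $0$.

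- A *seed* consists of independent variables $\omega_0\sim\mathrm{Bin}(N,\frac12)$ and $\omega_{J,t}\sim H_{|J|/2,|J|/2}(t)$, one for each internal node $J$ and each $0\le t\le N$.
- A *script* $\sigma$ assigns numbers in $\{0,\dots,N\}$ to some of the internal nodes, which we call *overridden*.

The root receives $\omega_0$ tokens. A node $J$ holding $t$ tokens passes $\min\{\sigma(J),t\}$ of them to its left child if it is overridden, and $\omega_{J,t}$ of them otherwise. The rest go to its right child.

Set $X_{i,1}=X_i$, and let $X_{i,2},X_{i,3},\dots$ be spare independent fair signs. The word, the spare signs and the seed are independent. If leaf $i$ receives $c_i$ tokens, let $X^\sigma$ be the concatenation over $i$ of $X_{i,1},\dots,X_{i,c_i}$. Under the empty script the $c_i$ are independent fair bits, so given $X$, the word $X^\emptyset$ is distributed as $X_B$.

For a script, let $k_j$ be the number of overridden nodes at level $j$, let $k_{\ge j}=\sum_{i\ge j}k_i$, and let $v_j$ be the number of tokens those $k_j$ nodes hold. The next claim says that short scripts have little effect.

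**Claim 9.** *There is an event $\mathcal E$, determined by $X$, the spare signs and the seed, with $\Pr[\neg\mathcal E]\le4/(N-1)$, under which every script satisfies*
$$|f(X^\sigma)-f(X^\emptyset)|\le2\epsilon\sum_j\left(bv_j+\sqrt{6v_jk_{\ge j}\ln N}\right).$$

The last claim says that a few edits can be simulated by a short script.

**Claim 10.** *Fix $X$ and $y$ with $d_E(X,y)\le d<N$. One can jointly draw a seed, a uniformly random $B\subseteq[N]$ and a script $\sigma$, independently of the spare signs and with the seed distributed as above, so that $y_B$ and $X^\sigma$ have equal length and*
$$d_H(y_B,X^\sigma)\le2d,\qquad v_j\le2^jk_j+d,\qquad\mathbb E[k_j]\le6d\,2^{-j/2}.$$

**Lemma 11.** *For every integer $1\le d<N$,*
$$\mathbb E\Big[\max_{y:\,d_E(X,y)\le d}g(y)\Big]\le\mathbb E[g(X)]+0.02+O\left(\epsilon bd^2+\epsilon d\ln(2d)\sqrt{\ln N}\right).$$

*Proof.* Fix $X$ and $y$, and use the coupling of Claim 10. Let $j_0=\lceil2\log_2(1500d)\rceil$. The probability of an override above level $j_0$ is at most $15d\,2^{-j_0/2}\le0.01$.

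At every level, $\mathbb E[v_j]\le7d\,2^{j/2}$ and $\mathbb E[k_{\ge j}]\le21d\,2^{-j/2}$. By Cauchy–Schwarz, $\mathbb E\sqrt{v_jk_{\ge j}}\le13d$, regardless of the level. Also $\sum_{j\le j_0}\mathbb E[v_j]=O(d^2)$. Combining (3) with Claims 9 and 10,
$$g(y)-g(X)\le2e^{-N/8}+4\epsilon d+\Pr[\neg\mathcal E\mid X]+0.01+O\left(\epsilon bd^2+\epsilon dj_0\sqrt{\ln N}\right).$$
The right-hand side does not depend on $y$, because the seed and the spare signs have the same law for every $y$. Maximize over $y$, average over $X$, and use $N\ge512$. $\square$

#### 3.2.2 Proof of Theorem 7

*Proof.* We have $R\ge1/2$ and $1/(d\epsilon)\le2R/c$, so the algorithm uses $rN=O(nR)$ records.

Under any source, $g$ on $N$ records has the same expectation as $f$ on $n$ records. Since $g\le\phi\le1$, we get $\mathbb E\phi\ge\theta+1/3$ under $\mathcal H_1$. We show that $\mathbb E\phi\le\theta+1/9$ under $\mathcal H_0$.

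If $d=1$, then $\phi=g$ because $g$ takes values in $[0,1]$. If $d>1$ and $R=1/\sqrt\epsilon$, then $d\le c/\sqrt\epsilon$. For small $c$, Claim 8 shows that $g$ changes by at most $1/d$ between adjacent words, and again $\phi=g$.

In the remaining case $1<d\le c/(\sqrt{b\epsilon}+\epsilon L)$. Hence $d\le2c/\epsilon$ and
$$\epsilon bd^2\le c^2,\qquad\epsilon d\ln(2d)\sqrt{\ln N}=O(c).$$
The existence of a score forces $2\epsilon n\ge1/3$, so $d<N$. Words farther than $d$ from $w$ cannot attain the maximum defining $\phi(w)$, so $\phi(w)\le\max_{d_E(w,y)\le d}g(y)$. Given the values in a batch, its sorted labels are independent with means in $[-b,b]$. Lemma 11 now gives $\mathbb E\phi\le\theta+0.02+O(c)\le\theta+1/9$.

Finally, $\mathrm{Var}[Z]\le\frac1{4r}+\frac2{(rd\epsilon)^2}<\frac1{243}$. By Chebyshev's inequality, $Z$ is within less than $1/9$ of its mean w.p. $\ge2/3$. $\square$

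## 4 A Matching Lower Bound

**Theorem 12.** *Let $C=2\cdot10^5$, $\epsilon\le b\le1$ and $n\ge8C/(b\epsilon)$. There is an order-invariant two-sample problem, all of whose sources are $b$-balanced, that has an $\epsilon$-label-DP tester with $n$ records, and for which every $(\epsilon,\delta)$-DP tester needs $\Omega(n\sqrt{b/\epsilon})$ records.*

*Proof.* Set $k=\lceil1/\sqrt{b\epsilon}\rceil$, $s=Ck$, $m=2ks$ and $\mu=s/(n+1)$. Then $2C/(b\epsilon)\le m\le n$. Consider the profile with $2k$ alternating stripes,
$$\beta(u)=b\,(-1)^{\lfloor u/\mu\rfloor}\ \text{ for }u<2k\mu,\qquad\beta(u)=0\ \text{ otherwise}.$$
Let $\mathcal H_0$ consist of the sources with profile $\beta$, and $\mathcal H_1$ of those with profile $-\beta$. As $\int\beta=0$, each comes from a pair $(\mathcal P,\mathcal Q)$. One of the two distributions stochastically dominates the other, and the problem is to say which.

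*The label-private tester.* Return NULL if and only if
$$Z=\sum_{j\le m}(-1)^{\lfloor(j-1)/s\rfloor}w_j+\mathrm{Lap}(2/\epsilon)>0.$$
This is $\epsilon$-label-DP. By symmetry it suffices to consider $\mathcal H_0$.

The variable $Y_j=(n+1)G(x_{(j)})$ has mean $j$ and variance at most $j$. Call $j\le m$ *misplaced* if $\lfloor Y_j/s\rfloor\ne\lfloor(j-1)/s\rfloor$. If $j$ is at distance $z$ from the nearest multiple of $s$, this has probability at most $\min\{1,m/z^2\}$. The expected fraction of misplaced indices is therefore at most
$$\frac2s\sum_{z\ge0}\min\{1,m/z^2\}\le\frac{6\sqrt m}s=6\sqrt{2/C}<\frac1{40}.$$
So w.p. $\ge0.9$ at most $m/4$ indices are misplaced. Given such values, $Z$ has mean at least $bm/2$ and variance at most $m+8/\epsilon^2$. Since $b^2m\ge b\epsilon m\ge2C$, Chebyshev's inequality bounds the conditional error by $0.01$.

*The lower bound.* For $i=0,\dots,2k$, let stripe $i$ have mass $\mu$ spread uniformly on $[i,i+1)$, with mean label $b(-1)^i$. One source uses stripes $0,\dots,2k-1$, and a second uses stripes $1,\dots,2k$. Both put their remaining mass uniformly on $[2k+1,2k+2)$ with fair labels.

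Their profiles are $\beta$ and $-\beta$, and their total variation distance is $\mu$. Samples of size $N$ can thus be coupled to differ in $N\mu$ records in expectation. Each record changes the probability of ALT by at most $2\epsilon$, so a correct tester needs $2\epsilon N\mu\ge1/3$. Hence
$$N\ge\frac{n}{6C\epsilon k}\ge\frac n{12C}\sqrt{b/\epsilon}.\qquad\square$$

## 5 Applications

Let $\mathcal H_0$ be the hypothesis $\mathcal P=\mathcal Q$, and let $\mathcal H_1$ be any order-invariant alternative, such as $\|\mathcal P-\mathcal Q\|_{\mathcal A_k}\ge\alpha$. The first corollary makes available the discretize-and-resample design of [11], which [19] had to avoid.

**Corollary 13.** *Suppose a tester uses the values of $n_1$ records in an arbitrary way to select an $(\epsilon,\delta)$-DP algorithm, and runs it on $n_2$ fresh records. Then there is an $\epsilon$-DP tester with $O(nL)$ records, where $n=n_1+n_2$.*

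*Proof.* The given tester is label-DP, so Theorem 7 applies with $b=0$. $\square$

Next, let $\Gamma_n$ be the infimum of $\mathbb E\min\{1,2\epsilon\,d_H(U,W)\}$ over all jointly distributed $U,W$ such that $U$ is uniform on $\{\pm1\}^n$ and the law of $W$ is a finite mixture of word distributions from $\mathcal H_1$.

**Corollary 14.** *Let $n$ be the least integer with $\Gamma_n\ge1/3$. The $\epsilon$-DP sample complexity of testing equivalence against $\mathcal H_1$ is at least $n$ and at most $O(nL)$.*

*Proof.* Up to additive constants, the functions that are $1$-Lipschitz for the metric $\min\{1,2\epsilon d_H\}$ are the $2\epsilon$-Lipschitz functions into $[0,1]$. By Kantorovich–Rubinstein duality and the minimax theorem, $\Gamma_n\ge1/3$ holds exactly when a score on $n$ records exists. Every DP tester gives a score by Lemma 2, and every score gives a DP tester by Theorems 4 and 7. $\square$

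Table 1 collects our bounds. We do not know whether the factor $L$, or the dependence on $\Lambda$ in Theorem 3, is necessary.

Table 1: Worst-case sample overhead of DP over label-DP for order-invariant problems

| Problem | Upper bound | Lower bound |
|---|---|---|
| Equivalence testing | $O(L)$ | $1$ |
| Testing a $b$-balanced null | $O(\sqrt{b/\epsilon}+L)$ | $\Omega(1+\sqrt{b/\epsilon})$ |
| Any test | $O(1/\sqrt\epsilon)$ | $\Omega(1/\sqrt\epsilon)$ |
| Any task, $\delta>0$ | $\mathrm{polylog}(1/\delta)/\sqrt\epsilon$ | $\Omega(1/\sqrt\epsilon)$ |

## References

[1] J. Acharya, Z. Sun, H. Zhang. Differentially private testing of identity and closeness of discrete distributions. NeurIPS 2018.

[2] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.

[3] J. D. Andersson, A. Chaturvedi, M. Henzinger, R. Safavi. Edit-neighboring data streams and privacy under continual observation. arXiv:2607.20727, 2026.

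[4] J. Awan, Y. Wang. Differentially private Kolmogorov-Smirnov-type tests. arXiv:2208.06236, 2022.

[5] A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: pure vs. approximate differential privacy. RANDOM 2013.

[6] M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS 2015.

[7] D. Chakraborty, E. Goldenberg, M. Koucký. Streaming algorithms for embedding and computing edit distance in the low distance regime. STOC 2016.

[8] T-H. H. Chan, E. Shi, M. Zhao, M. Zhou. Continual learning with participation privacy: an auditable buffering-aggregation recipe. arXiv:2607.07209, 2026.

[9] K. Chaudhuri, D. Hsu. Sample complexity bounds for differentially private learning. COLT 2011.

[10] S. Couch, Z. Kazan, K. Shi, A. Bray, A. Groce. Differentially private nonparametric hypothesis testing. CCS 2019.

[11] I. Diakonikolas, D. M. Kane, V. Nikishkin. Optimal algorithms and lower bounds for testing closeness of structured distributions. FOCS 2015.

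[12] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[13] J. Gehrke, M. Hay, E. Lui, R. Pass. Crowd-blending privacy. CRYPTO 2012.

[14] S. P. Kasiviswanathan, K. Nissim, S. Raskhodnikova, A. Smith. Analyzing graphs with node differential privacy. TCC 2013.

[15] I. Kim. Sharp minimax rates for smooth two-sample testing under central differential privacy. arXiv:2607.23974, 2026.

[16] J. Komlós, P. Major, G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. I. Z. Wahrsch. Verw. Gebiete 32, 1975.

[17] N. Li, W. Qardaji, D. Su. On sampling, anonymization, and differential privacy or, k-anonymization meets differential privacy. ASIACCS 2012.

[18] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC 2007.

[19] D. Omer, O. Sheffet. Differentially private equivalence testing for continuous distributions and applications. NeurIPS 2024.

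## A Missing Proofs — Privacy

*Proof of Lemma 2.* Let $\mathcal M$ be the given algorithm. For $I=\{i_1<\dots<i_n\}\subset\mathbb N$, let $\mathcal M_I(w)$ run $\mathcal M$ on the records $(i_j+\xi_j,w_j)$ in random order, where the $\xi_j$ are independent and uniform on $[0,1)$. Each $\mathcal M_I$ is an $(\epsilon,\delta)$-label-DP rank algorithm. Such algorithms form a compact set of finite stochastic matrices.

Fix $\eta>0$. Partition this set into finitely many cells, within each of which output distributions differ by at most $\eta$ in total variation on every word. By Ramsey's theorem there is an infinite set $\{z_0<z_1<\cdots\}\subseteq\mathbb N$ whose $n$-subsets $I$ all put $\mathcal M_I$ in one cell. Pick $\mathcal M_\eta$ from that cell.

Given a profile $\beta$ and an integer $M$, draw $u$ uniformly from $[0,1)$, draw a label with mean $\beta(u)$, and use the value $z_{\lfloor Mu\rfloor}+Mu-\lfloor Mu\rfloor$. This source has profile $\beta$, so $\mathcal M$ is correct for $\beta$ w.p. $\ge p$.

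Replace $\beta$ by its averages $\beta_M$ over the $M$ equal subintervals of $[0,1)$. This changes the sample by at most $n\|\beta-\beta_M\|_1$ in total variation. Except w.p. $n^2/M$, the values have distinct integer parts. Given their set $I$ and the word $w$, the fractional parts are now independent and uniform, and the records arrive in random order. So the output is distributed as $\mathcal M_I(w)$.

The law of the word depends only on the profile. Hence $\mathcal M_\eta$ is correct on every source with profile $\beta$ w.p. at least
$$p-\eta-n^2/M-2n\|\beta-\beta_M\|_1.$$
Let $M\to\infty$, and then take a limit point of $\mathcal M_\eta$ as $\eta\to0$. $\square$

*Proof of Claim 5.* Draw $K$ independent uniform points in $[0,1]$, mark $m$ of them, and realize the subset as the ranks of the marked points. The $(j+1)$-th smallest marked point $V$ has law $\mathrm{Beta}(j+1,m-j)$. Given the subset, $V$ is the $t$-th order statistic of $K$ uniform points, so $\mathbb E[1/V\mid t]=K/(t-1)$. Thus $W=\mathbb E[j/(mV)\mid t]$ and $\mathbb EW=1$.

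For integers $1\le p\le j$, Jensen's inequality and the moments of the Beta distribution give
$$\mathbb EW^p\le\prod_{i=0}^{p-1}\frac{1-i/m}{1-i/j}\le e^{p^2/j},\qquad\mathbb EW^{-p}\le\prod_{i=1}^p\frac{1+i/j}{1+i/m}\le e^{p^2/j}.$$
The first bound uses $\int_0^x-\ln(1-y)\,dy=x+(1-x)\ln(1-x)\le x^2$ at $x=p/j$.

Suppose $\kappa\ge1$. By Jensen's inequality under the measure with density $\psi$,
$$\mathbb E[\psi W^{-p}]^{-1/p}\le\mathbb E[\psi W]\le\mathbb E[\psi W^p]^{1/p}.$$
Since $\psi\le e^\kappa$, we get $|\ln\mathbb E[\psi W]|\le\kappa/p+p/j$. Choose $p=\lceil\sqrt{\kappa j/2}\rceil$. Then $p\le j$ and $p\le\sqrt{2\kappa j}$, so the bound is at most $2\sqrt{2\kappa/j}\le4\sqrt{\kappa/m}$.

Suppose $\kappa<1$. The product bound at $p=1$ gives $\mathbb EW^{-1}\le1+\frac{m-j}{j(m+1)}\le1+\frac1m$. By Cauchy–Schwarz,
$$(\mathbb E|W-1|)^2\le\mathbb E[W]\cdot\mathbb E[(W-1)^2/W]\le1/m.$$
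The range of $\psi$ has length at most $e^\kappa-1\le2\kappa$. Subtracting its midpoint and using $\mathbb E[W-1]=0$ yields $|\mathbb E[\psi W]-1|\le\kappa/\sqrt m\le1/\sqrt2$. The claim follows because $|\ln(1+z)|\le2|z|$ for $|z|\le1/\sqrt2$. $\square$

## B Missing Proofs — Utility

*Proof of Proposition 1, second item.* By unimodality, the distance between $\mathrm{Bin}(i,\frac12)$ and $\mathrm{Bin}(i+1,\frac12)$ is half the largest atom of the former. It is therefore at most $\frac1{2\sqrt{i+1}}\le\sqrt{i+1}-\sqrt i$. Summing gives $|\sqrt s-\sqrt{s'}|\le|s-s'|/\sqrt s$. $\square$

*Proof of Claim 8.* Write $w=u_{-a}$ and $w'=u_{-a'}$. The function $F(T)=2+f(u_T)$ lies in $[2,3]$ and satisfies the hypothesis of Lemma 6 with $\Lambda=1$. Also $\mathbb E[F\mid a\notin T]=2+g(w)$. Identity (2), with $q\le1/2$, gives
$$|g(w)-g(w')|\le3|\rho_a-\rho_{a'}|=O(\sqrt\epsilon).\qquad\square$$

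*Proof of Claim 9.* Fix the seed. Take a script $\sigma$ with $K\ge1$ overrides, let $j$ be its lowest overridden level, and let $\sigma^-$ be $\sigma$ without its level-$j$ overrides.

Every level-$j$ node holds the same number of tokens under both scripts, and the nodes that are not overridden distribute them identically. So $X^\sigma$ and $X^{\sigma^-}$ have the same variables in the same coordinates, apart from $v_j$ coordinates. In each word, those coordinates hold distinct variables belonging to leaves under the overridden level-$j$ nodes.

Condition on the variables of all other leaves. Then $f(X^\sigma)$ and $f(X^{\sigma^-})$ are values of one $2\epsilon$-Lipschitz function at two random vectors. Each vector consists of $v_j$ independent signs with means in $[-b,b]$. Two such signs are within $b$ in total variation, so the conditional expectations differ by at most $2\epsilon bv_j$. Applying McDiarmid's inequality to each vector with $z=3K\ln N$ shows that, except w.p. $4N^{-3K}$,
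$$|f(X^\sigma)-f(X^{\sigma^-})|\le2\epsilon\left(bv_j+\sqrt{6v_jK\ln N}\right).$$

There are at most $((N-1)(N+1))^K\le N^{2K}$ scripts with $K$ overrides. Hence this holds for all scripts at once, except w.p. $\sum_{K\ge1}4N^{-K}=4/(N-1)$. Now remove the levels of a script one at a time, lowest first. Removing a level does not change $v_j$ or $k_{\ge j}$ at higher levels, so the bounds add up to the claimed sum. $\square$

*Proof of Claim 10.* Fix a common subsequence of $X$ and $y$ of length $N-d$. Cut $y$ into $N$ consecutive, possibly empty, segments as follows. A letter matched to $X_i$ goes to segment $i$. An unmatched letter joins the nearest matched letter to its left, or the first matched letter if there is none.

Let $\lambda_i$ be the length of segment $i$ and $\lambda(J)=\sum_{i\in J}\lambda_i$. Exactly $d$ segments are empty, and the others exceed length one by $d$ in total. Thus $\sum_i|\lambda_i-1|=2d$.

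For uniform $B$, the numbers of letters retained in the segments are independent $\mathrm{Bin}(\lambda_i,\frac12)$ variables. They can be generated by giving $\omega_0$ tokens to the root, and letting each node $J$ with $t$ tokens and children $J',J''$ pass a draw from $H_{\lambda(J'),\lambda(J'')}(t)$ to the left. Couple this draw maximally with $\omega_{J,t}$, and record it as an override when the two differ. The number $t$ depends only on choices at the ancestors of $J$, so it is independent of the seed variables of $J$, and the counts have the required law. Given the counts, choose $B$ uniformly within each segment.

The seed and the resulting script produce exactly these counts. A segment of length one equals $X_i$, and the longer segments have total length at most $2d$. This gives $d_H(y_B,X^\sigma)\le2d$. A node $J$ holds at most $\lambda(J)$ tokens, and summing over the overridden level-$j$ nodes gives $v_j\le2^jk_j+d$.

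It remains to bound $\mathbb E[k_j]$. For any two laws of a pair $(t,t')$, the distance between the conditional laws of $t'$ given $t$, averaged under the first law, is at most twice the distance between the joint laws. Indeed, replacing the $t$-marginal of the second law by that of the first moves it by at most that distance. With $s=2^{j-1}$, Proposition 1 therefore bounds the probability of overriding a level-$j$ node $J$ by
$$\frac{2\left(|\lambda(J')-s|+|\lambda(J'')-s|\right)}{\sqrt s}\le\frac2{\sqrt s}\sum_{i\in J}|\lambda_i-1|.$$
Summing over the level gives $\mathbb E[k_j]\le4d/\sqrt s\le6d\,2^{-j/2}$. $\square$
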